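\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}_{\rho}}
\newcommand{\uA}{u_{\mathcal{A}}}

\title{A Short Error Analysis of Deep Ritz Methods\\ for Elliptic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiao, Lai, Lo, Wang and Yang proved a nonasymptotic $H^1$ convergence rate for
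the deep Ritz method with logistic or hyperbolic tangent networks, under
Dirichlet, Neumann and Robin boundary conditions. We give a short proof of their
theorem that quotes no result about neural networks. It rests on one
observation: a mixed difference of $\rho'(b_0+\sum_j\rho(x_j))$, where $\rho$ is
the activation, generates an exact partition of unity. The argument applies to
every depth $\D\geq3$, and it shows that $O(\epsilon^{-d})$ weights of size
$O(\epsilon^{-d-2})$ suffice for accuracy $\epsilon$ under all three boundary
conditions.
\end{abstract}

\section{Introduction}

The classical Ritz method solves an elliptic equation by minimizing its energy
over a finite-dimensional space, usually built on a mesh. Meshes become
impractical as the dimension grows. The deep Ritz method (DRM) of E and Yu
\cite{EY} therefore uses neural networks as trial functions and Monte Carlo sums
in place of integrals. An error analysis must then say how large the network and
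the sample have to be for a prescribed accuracy.

\subsection{Related works and contributions}

Jiao, Lai, Lo, Wang and Yang \cite[Theorem 6.1]{JLLWY} gave such an analysis for
sigmoidal networks and solutions in $H^2$. They control the statistical error by
chaining, applied to five function classes. For the approximation error they
quote G\"uhring and Raslan \cite{GR}, who follow the plan of Yarotsky \cite{Ya}:
local Taylor polynomials are glued by bump functions, and subnetworks emulate
each product and each identity map. The bumps sum to one only approximately, and
the emulation errors must be followed through the layers in Sobolev norms.

De Ryck, Lanthaler and Mishra \cite{DLM} carry out this plan with two hidden
layers, and Jiao, Lai and Wang \cite{JLW} apply their construction to DRM. The
papers \cite{JLW,JLWYZ} also estimate the optimization error; see \cite{JWYZ}
for a survey. For $d\geq2$, Fu and Wang \cite{FW} and Bi and Deng \cite{BD}
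recently obtained optimal Sobolev rates with one hidden layer and polynomially
bounded weights. They discretize a ridge integral by cubature on the sphere and
quadrature in the offset. These approximation theorems cover higher smoothness
than is needed here, and each takes a substantial argument.

\textbf{Can the convergence rate be proved directly, without a general
approximation theory for networks?} We show that it can.
\begin{itemize}
\item We write the approximating network as one explicit sum. Its partition of
unity is exact, by the fundamental theorem of calculus, and the only emulation
is one first-order difference quotient. No subnetworks for monomials, $d$-fold
products or the identity are used.
\item We bound the statistical error by one induction over the layers and one
finite net, applied to the whole loss. No chaining is used, and the boundary
datum may be unbounded.
\item We recover the theorem of \cite{JLLWY} with its original parameters
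(Theorem \ref{original}). Smaller networks also suffice (Theorem \ref{main}):
$O(\epsilon^{-d})$ nonzero weights, in place of $O(\epsilon^{-d/(1-\mu)})$ for
the Robin problem and $O(\epsilon^{-5d/(2-2\mu)})$ for the Dirichlet problem,
where $0<\mu<1$.
\end{itemize}
The only results quoted are the textbook trace, extension and $H^2$ regularity
theorems. Table \ref{compare} compares the approximation steps.

\begin{table}[ht]
\centering\small
\caption{Constructions of the approximating network}\label{compare}
\begin{tabular}{lcl}
\toprule
Paper & Depth & Main ingredients\\
\midrule
\cite{JLLWY}, through \cite{GR} & $O(\log(d+1))$ &
 approximate partition of unity, iterated products\\
\cite{DLM,JLW} & $3$ &
 approximate partition of unity, emulated polynomials\\
\cite{FW,BD} & $2$ &
 ridge integral, deconvolution, spherical cubature\\
This paper & any $\D\geq3$ &
 exact partition of unity, one difference quotient\\
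\bottomrule
\end{tabular}
\end{table}

Several ideas are borrowed. The error decomposition and the use of a net in
parameter space follow \cite{JLLWY}. Gluing local polynomials is the partition
of unity method \cite{MB,Ya}. The telescoping of sigmoid differences underlies
the neural network operators of \cite{An,CS}, which pass to several variables by
taking products. Localization by a sigmoid of a sum of sigmoids goes back to
\cite{CLM}, and difference quotients in a weight are used in \cite{Mh}. What we
have not found in the literature is Lemma \ref{pu}, which gives an exact
partition in $d$ variables without forming a product, and the resulting
construction in Section \ref{sec:app}. The approximation rate itself is not new
\cite{FW,BD}.

Sections \ref{sec:nn} and \ref{sec:drm} fix the setting and split the error.
Sections \ref{sec:app} and \ref{sec:sta} bound its two main parts, Section
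\ref{sec:rate} combines them, and Section \ref{sec:end} concludes.

\section{Neural Network}\label{sec:nn}

Throughout, $\rho(t)=1/(1+e^{-t})$ or $\rho(t)=\tanh t$, so that
$\rho'=\rho-\rho^2$ or $\rho'=1-\rho^2$. In both cases
\begin{equation}\label{rho}
|\rho|,\ |\rho'|,\ |\rho''|\leq1,\qquad 0<\rho'(t)\leq4e^{-|t|},\qquad
|\rho''|\leq2\rho'.
\end{equation}
By induction, $\rho^{(m)}$ is a polynomial of degree $m+1$ in $\rho$. Since
$\rho$ is bounded and injective, each $\rho^{(m)}$ is bounded and has finitely
many zeros.

A network of depth $\D$ is a function
$A_{\D}\circ\rho\circ A_{\D-1}\circ\cdots\circ\rho\circ A_1:\R^d\to\R$, where
the $A_\ell$ are affine maps and $\rho$ acts on each coordinate. Its weights are
the matrix entries and biases of the $A_\ell$. We write $\NN(\D,n,B)$ for the
networks of depth $\D$ with at most $n$ nonzero weights, all in $[-B,B]$.

\section{Deep Ritz Method and Error Decomposition}\label{sec:drm}

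Let $\Omega\subset[0,1]^d$ be a domain with smooth boundary and outer unit
normal $\nu$. We study $-\Delta u+wu=f$ in $\Omega$, with one of the boundary
conditions
\[
u=0\quad\text{(Dirichlet)},\qquad\qquad
\alpha u+\beta\,\partial_\nu u=g\quad\text{(Robin)}.
\]
The Neumann problem is the case $\alpha=0$, $\beta=1$. Our standing assumption
is
\begin{equation}\tag{A}
f,w\in L^\infty(\Omega),\qquad w\geq c_w>0,\qquad g\in H^{1/2}(\partial\Omega),
\qquad\alpha\geq0,\qquad\beta>0.
\end{equation}
As in \cite{JLLWY}, $coe$ stands for $c_w$ and the norms of $f,w,g$ in these
spaces. The letter $C$ without arguments denotes constants depending only on
$\Omega$ (hence on $d$), $coe$, $\alpha$ and $\D$. Dependence on $\beta$ is
displayed through
\[
\gamma:=1+1/\beta.
\]
Norms are taken over $\Omega$ unless another set is shown. We use three
classical facts, whose constants depend only on $\Omega$.
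\begin{itemize}
\item[(F1)] \emph{Traces} \cite[Section 1.5.1]{Gr}. For $v\in H^1(\Omega)$,
\[
\|v\|_{H^{1/2}(\partial\Omega)}\leq C\|v\|_{H^1},\qquad
\|v\|_{L^2(\partial\Omega)}^2\leq C\|v\|_{L^2}\|v\|_{H^1}.
\]
\item[(F2)] \emph{Extension} \cite[Theorem 7.25]{GT}. Each $u\in H^2(\Omega)$
extends to a function supported in $[-2,2]^d$ with
$\|u\|_{H^2(\R^d)}\leq C\|u\|_{H^2}$.
\item[(F3)] \emph{Regularity} \cite[Section 2.4.2]{Gr}. Let $f_0\in L^2(\Omega)$
and $g_0\in H^{1/2}(\partial\Omega)$. The weak solution of $-\Delta u+u=f_0$,
$\partial_\nu u=g_0$ satisfies
$\|u\|_{H^2}\leq C(\|f_0\|_{L^2}+\|g_0\|_{H^{1/2}(\partial\Omega)})$. With the
boundary condition $u=0$ instead, $\|u\|_{H^2}\leq C\|f_0\|_{L^2}$.
\end{itemize}

Let $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ be the inner products of
$L^2(\Omega)$ and $L^2(\partial\Omega)$, and put
\[
a(u,v)=(\nabla u,\nabla v)+(wu,v),\qquad
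a_\beta(u,v)=a(u,v)+\frac{\alpha}{\beta}\langle u,v\rangle.
\]
Then $a_\beta(v,v)\geq a(v,v)\geq\min\{1,c_w\}\|v\|_{H^1}^2$. The Dirichlet
solution $u_D\in H^1_0(\Omega)$ is defined by $a(u_D,v)=(f,v)$ for all
$v\in H_0^1(\Omega)$, and the Robin solution $u_R\in H^1(\Omega)$ by
\begin{equation}\label{weak}
a_\beta(u_R,v)=(f,v)+\beta^{-1}\langle g,v\rangle
\qquad\text{for all }v\in H^1(\Omega).
\end{equation}

The Dirichlet problem is treated as a Robin problem with a small penalty
parameter $\beta$. Estimates of the following kind are known
\cite{Ma,JLLWY,MZ,JLW}. Our proof uses the same lifting of $\partial_\nu u_D$
as \cite{JLLWY}.

\begin{Lemma}\label{pde}
Under {\rm(A)}, $\|u_D\|_{H^2}\leq C$ and $\|u_R\|_{H^2}\leq C\gamma^2$. If
$\alpha=1$ and $g=0$, then $\|u_R-u_D\|_{H^1}\leq C\beta$ and
$\|u_R\|_{H^2}\leq C$.
\end{Lemma}
\begin{proof}
Testing each equation with its solution gives $\|u_D\|_{H^1}\leq C$ and
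$\|u_R\|_{H^1}\leq C(1+\beta^{-1}\|g\|_{L^2(\partial\Omega)})$. Applying (F3)
with $f_0=f+(1-w)u$ to $u=u_D$ and $u=u_R$ gives $\|u_D\|_{H^2}\leq C$ and
\begin{equation}\label{reg}
\|u_R\|_{H^2}\leq C\left(1+\|u_R\|_{L^2}
+\beta^{-1}\|g-\alpha u_R\|_{H^{1/2}(\partial\Omega)}\right)\leq C\gamma^2.
\end{equation}

Now let $\alpha=1$ and $g=0$. Extend $\nu$ smoothly to $\overline\Omega$ and set
$\psi=\nu\cdot\nabla u_D$, so that $\|\psi\|_{H^1}\leq C$. Green's formula reads
$a(u_D,v)=(f,v)+\langle\psi,v\rangle$ for $v\in H^1(\Omega)$. Subtracting it
from \eqref{weak}, we find that $e=u_R-u_D+\beta\psi$ satisfies
$a_\beta(e,v)=\beta a(\psi,v)$. The choice $v=e$ gives
$\|e\|_{H^1}\leq C\beta$, hence $\|u_R-u_D\|_{H^1}\leq C\beta$. Since $u_D$ has
zero trace, $\|u_R\|_{H^{1/2}(\partial\Omega)}\leq C\beta$. The first inequality
of \eqref{reg} now gives $\|u_R\|_{H^2}\leq C$.
\end{proof}

Let $X_1,\dots,X_N$ be uniform on $\Omega$ and $Y_1,\dots,Y_M$ uniform on
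$\partial\Omega$, all independent. As in \cite{JLLWY} we take $M=N$, so the
pairs $Z_i=(X_i,Y_i)$ form one i.i.d.\ sample. Define
\[
F_v(x,y)=|\Omega|\left(\tfrac12|\nabla v|^2+\tfrac12wv^2-fv\right)(x)
+\frac{|\partial\Omega|}{\beta}\left(\tfrac{\alpha}{2}v^2-gv\right)(y).
\]
The Ritz energy and its empirical version are
\[
\cL(v)=\E F_v(Z_1),\qquad\hL(v)=\frac1N\sum_{i=1}^NF_v(Z_i).
\]
DRM runs a solver $\mathcal A$ on $\hL$ over $\cP=\NN(\D,n,B)$ and returns some
$\uA\in\cP$. Expectations include any randomness of the solver. The next
statement is the usual form of C\'ea's lemma for this method \cite{JLLWY,MZ}.

\begin{Proposition}\label{dec}
We have $\|\uA-u_R\|_{H^1}^2\leq C(\cE_{app}+\cE_{sta}+\cE_{opt})$, where
\[
\cE_{app}=\inf_{v\in\cP}\tfrac12a_\beta(v-u_R,v-u_R),\quad
\cE_{sta}=2\sup_{\cP}|\cL-\hL|,\quad
\cE_{opt}=\hL(\uA)-\inf_{\cP}\hL.
\]
\end{Proposition}
\begin{proof}
By \eqref{weak}, $\cL(v)-\cL(u_R)=\frac12a_\beta(v-u_R,v-u_R)$ for all
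$v\in H^1(\Omega)$. By the definitions,
$\cL(\uA)\leq\inf_{\cP}\cL+\cE_{sta}+\cE_{opt}$. Subtract $\cL(u_R)$ and use
coercivity.
\end{proof}

\section{Approximation Error}\label{sec:app}

We begin with the partition of unity. For $s\in\{0,1\}^d$ we write
$(-1)^s=(-1)^{s_1+\dots+s_d}$.

\begin{Lemma}\label{pu}
There are $b_0,c_0\in\R$, depending only on $d$ and $\rho$, such that the
functions
\[
q(z)=b_0+\sum_{j=1}^d\rho(z_j),\qquad
\Phi(z)=c_0\sum_{s\in\{0,1\}^d}(-1)^s\rho'\big(q(z-s)\big)
\]
satisfy $\sum_{k\in\Z^d}\Phi(z-k)=1$ and
$|\Phi(z)|+|\nabla\Phi(z)|\leq Ce^{-|z|}$ for all $z\in\R^d$.
\end{Lemma}
\begin{proof}
Choose $b_0$ so that $\rho^{(d+1)}$ has no zero in $[b_0-d,b_0+d]$. By the chain
rule,
\[
\kappa(z):=\partial_1\cdots\partial_d\,\rho'(q(z))
=\rho^{(d+1)}(q(z))\prod_{j=1}^d\rho'(z_j).
\]
Thus $\kappa$ never vanishes, and $|\kappa|+|\nabla\kappa|\leq Ce^{-|z|}$ by
\eqref{rho}. Put $c_0=1/\int_{\R^d}\kappa$. The fundamental theorem of calculus,
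applied in each variable, gives
\[
\Phi(z)=c_0\int_{[0,1]^d}\kappa(z-y)\,dy.
\]
So $\Phi$ inherits the decay of $\kappa$, and
$\sum_k\Phi(z-k)=c_0\int_{\R^d}\kappa=1$.
\end{proof}

\begin{Theorem}\label{app}
Let $\D\geq3$. There is an integer $c\geq d$, depending only on $d$ and $\D$,
with the following property. For every $u\in H^2(\Omega)$ and $0<h\leq1$, some
$v\in\NN(\D,ch^{-d},ch^{-d-2})$ satisfies
\[
\|u-v\|_{L^2}+h\|\nabla(u-v)\|_{L^2}\leq Ch^2\,(1+\|u\|_{H^2})^2.
\]
\end{Theorem}
\begin{proof}
We use the pointwise notation $[v]=|v|+h|\nabla v|$, for which
$[v_1v_2]\leq[v_1][v_2]$. Steps 1--3 treat $\D=3$.

\emph{Step 1: gluing affine functions.} Extend $u$ by (F2). For $k\in\Z^d$ let
$Q_k=h(k+[0,1)^d)$ and $\Phi_k(x)=\Phi(x/h-k)$, and define
\[
P_k(x)=h^{-d}\int_{Q_k}\big(u(y)+\nabla u(y)\cdot(x-y)\big)\,dy,\qquad
S=\sum_kP_k\Phi_k.
\]
The affine function $P_k$ vanishes unless $\max_j|k_j|\leq3/h$. By Lemma
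\ref{pu}, $u-S=\sum_k(u-P_k)\Phi_k$, and $[\Phi_k](x)\leq Ce^{-|x-y|/h}$ for all
$y\in Q_k$. Summing over the cubes and substituting $y=x-hz$, we obtain
\[
[u-S](x)\leq C\int_{\R^d}e^{-|z|}\big(|R_0(x,z)|+h|R_1(x,z)|\big)\,dz,
\]
where, by Taylor's formula (valid almost everywhere for $u\in H^2(\R^d)$),
\begin{align*}
R_0&:=u(x)-u(x-hz)-hz\cdot\nabla u(x-hz)
=h^2\int_0^1t\,z\cdot\nabla^2u(x-thz)z\,dt,\\
R_1&:=\nabla u(x)-\nabla u(x-hz)=h\int_0^1\nabla^2u(x-thz)z\,dt.
\end{align*}
Minkowski's inequality now gives
\begin{equation}\label{step1}
\big\|[u-S]\big\|_{L^2}
\leq Ch^2\|u\|_{H^2(\R^d)}\int_{\R^d}e^{-|z|}(|z|^2+|z|)\,dz
\leq Ch^2\|u\|_{H^2}.
\end{equation}

\emph{Step 2: one difference quotient.} With $q_k(x)=q(x/h-k)$ we have
\[
S=c_0\sum_{k,s}(-1)^sP_k\,\rho'(q_{k+s}),\qquad h|\nabla q_k|\leq\sqrt d.
\]
To turn each term into a network, set
\[
G(\xi,t)=\frac{\rho\big(\xi+\rho(t)-\rho(0)\big)-\rho(\xi)}{\rho'(0)},\qquad
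r(\xi,t)=G(\xi,t)-t\rho'(\xi).
\]
Both $r$ and $\partial_tr$ vanish at $t=0$, while $\partial_t^2r$ and
$\partial_\xi\partial_t^2r$ are bounded on $\R^2$. Hence
\begin{equation}\label{rem}
|r|+|\partial_\xi r|\leq Ct^2,\qquad|\partial_tr|\leq C|t|.
\end{equation}
Let $\lambda_k$ be the sum of the absolute values of the $d+1$ coefficients of
$P_k$. Then $[P_k]\leq2\lambda_k$ on $\Omega$, and
$\lambda_k^2\leq Ch^{-d}\|u\|_{H^1(Q_k)}^2$ by the Cauchy--Schwarz inequality.
Put $\eta=h^{d+2}$ and
\[
v=c_0\sum_{k,s}(-1)^sv_{k,s},\qquad
v_{k,s}=\begin{cases}
\eta^{-1}G(q_{k+s},\eta P_k)&\text{if }\eta\lambda_k\leq1,\\
0&\text{otherwise.}
\end{cases}
\]
In both cases $[v_{k,s}-P_k\rho'(q_{k+s})]\leq C\eta\lambda_k^2$ on $\Omega$. In
the first, the difference equals $\eta^{-1}r(q_{k+s},\eta P_k)$, and we apply
\eqref{rem} and the chain rule. In the second,
$[P_k\rho'(q_{k+s})]\leq C\lambda_k\leq C\eta\lambda_k^2$. Therefore
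\[
[v-S]\leq C\eta\sum_k\lambda_k^2\leq Ch^2\|u\|_{H^2}^2\qquad\text{on }\Omega.
\]
Together with \eqref{step1}, this is the required error bound.

\emph{Step 3: size of the network.} At most $2^d(7/h)^d$ of the $v_{k,s}$ are
nonzero. Each is a network whose first hidden layer consists of $\rho(\eta P_k)$
and $\rho(x_j/h-k_j-s_j)$, $1\leq j\leq d$, and whose second hidden layer
consists of the two outer neurons in $G$. It has at most $5d+6$ nonzero weights.
Placing these networks side by side realizes $v$. The weights of the three
affine maps are bounded by $4/h$, $|b_0|+1$ and $|c_0|h^{-d-2}/\rho'(0)$,
respectively.

\emph{Step 4: larger depth.} Let $T$ apply $\rho$ to each coordinate $\D-3$
times. It is a smooth diffeomorphism of $\R^d$ onto an open set, and
$T(\Omega)\subset[0,1]^d$ is a smooth domain. Let $\tilde v$ be the depth-three
approximation of $u\circ T^{-1}$ on $T(\Omega)$. Then $v=\tilde v\circ T$ has
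depth $\D$ and $d(\D-3)$ further nonzero weights, all equal to $1$. This fixed
change of variables alters the norms involved only by constant factors.
\end{proof}

\section{Statistical Error}\label{sec:sta}

Let $\cP=\NN(\D,n,B)$ with an integer $n\geq d$ and $B\geq1$. In a network from
$\cP$, at most $n$ neurons of each hidden layer have a nonzero outgoing weight,
and the others can be deleted. After padding with zeros, every hidden layer has
exactly $n$ neurons. Thus $\cP\subset\{u_\theta:\theta\in[-B,B]^p\}$, where
$u_\theta$ is the fully connected network of this shape with weight vector
$\theta$, and $p\leq2\D n^2$.

Treating $x$ and $\theta$ as a single variable gives all the bounds we need at
once.

\begin{Lemma}\label{der}
Let $K=4nB$. Let $\partial,\partial'$ be derivatives in $(x,\theta)$ along two
fixed vectors of $[-1,1]^{d+p}$. Then, on $[0,1]^d\times[-B,B]^p$,
\[
|u_\theta|\leq K,\qquad|\partial u_\theta|\leq K^{\D},\qquad
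|\partial\partial'u_\theta|\leq K^{2\D}.
\]
\end{Lemma}
\begin{proof}
We prove these bounds, with $\ell$ in place of $\D$, for each output $z$ of the
$\ell$-th affine map. For $\ell=1$ we have $z=\sum_{j\leq d}a_jx_j+b$, so
$|z|\leq(d+1)B$, $|\partial z|\leq d(1+B)+1$ and $|\partial\partial'z|\leq2d$.
All three are at most $K$. In layer $\ell+1$ we have
$z=\sum_{j\leq n}a_j\rho(z_j)+b$ with $z_j$ from layer $\ell$. Then
$|z|\leq(n+1)B\leq K$, and the product rule and \eqref{rho} give
\[
|\partial z|\leq n(1+BK^\ell)+1\leq K^{\ell+1},\qquad
|\partial\partial'z|\leq n(2K^\ell+2BK^{2\ell})\leq K^{2\ell+2}.\qedhere
\]
\end{proof}

\begin{Theorem}\label{sta}
If $\D\geq3$, $n\geq d$, $B\geq1$ and $N\geq(nB)^{12\D}$, then
$\E\,\cE_{sta}\leq C\gamma/B$.
\end{Theorem}
\begin{proof}
Write $F_\theta=F_{u_\theta}$. By Lemma \ref{der}, the function
$\Psi(x,y)=C\gamma K^{3\D}(1+|g(y)|)$ satisfies
\[
|F_\theta|\leq\Psi,\qquad
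|F_\theta-F_{\theta'}|\leq\Psi\,\|\theta-\theta'\|_\infty,\qquad
V:=\big(\E\Psi(Z_1)^2\big)^{1/2}\leq C\gamma(nB)^{3\D}.
\]
Take a $1/N$-net $\Theta\subset[-B,B]^p$ in the maximum norm, with
$m\leq(2BN)^p$ points. Let $\sigma_i$ be independent uniform signs, and put
$W=\max_{\theta\in\Theta}|\sum_i\sigma_iF_\theta(Z_i)|$. Passing to the net and
symmetrizing with an independent copy of the sample gives
\[
\E\sup_{\cP}|\cL-\hL|\leq\frac{2V}{N}+\frac{2\,\E W}{N}.
\]
We bound $\E W$ by Massart's argument \cite[Lemma 26.8]{SB}. For $t>0$, Jensen's
inequality and $\cosh x\leq e^{x^2/2}$ yield
\[
\exp(t\,\E_\sigma W)
\leq2\sum_{\theta\in\Theta}\prod_{i=1}^N\cosh\big(tF_\theta(Z_i)\big)
\leq2m\exp\Big(\frac{t^2}{2}\sum_{i=1}^N\Psi(Z_i)^2\Big).
\]
Hence $\E W\leq t^{-1}\log(2m)+tNV^2/2$, and the best $t$ gives
$\E W\leq V\sqrt{2N\log(2m)}$. Since $p\leq2\D n^2$ and $B\leq N$,
\[
\E\,\cE_{sta}\leq CVn\sqrt{\frac{\log(2BN)}{N}}
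\leq C\gamma\,n(nB)^{3\D}N^{-1/3}
\leq C\gamma\,n(nB)^{-\D}\leq\frac{C\gamma}{B}.\qedhere
\]
\end{proof}

\section{Convergence Rate for the Ritz Method}\label{sec:rate}

Given $\epsilon>0$, we distinguish two cases.
\begin{itemize}
\item[(1)] \emph{Robin or Neumann problem.} Put $u^*=u_R$ and
$h=\epsilon/\gamma^5$.
\item[(2)] \emph{Dirichlet problem.} Take $\alpha=1$, $g=0$ and
$\beta=\tau\epsilon$, where $\tau>0$ is any constant depending only on $coe$.
Put $u^*=u_D$ and $h=\epsilon$.
\end{itemize}

\begin{Theorem}\label{main}
Assume {\rm(A)}, let $\D\geq3$, and let $c$ be as in Theorem \ref{app}. In
either case, suppose that $h\leq1$ and $\cP=\NN(\D,n,B)$, where
\[
n\geq ch^{-d},\qquad B\geq ch^{-d-2},\qquad N=M\geq(nB)^{12\D}.
\]
Then $\E\|\uA-u^*\|_{H^1}^2\leq C(\epsilon^2+\E\,\cE_{opt})$.
\end{Theorem}
\begin{proof}
Let $\Lambda=(1+\|u_R\|_{H^2})^2$. Theorem \ref{app} provides $v\in\cP$ with
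$\|v-u_R\|_{L^2}\leq C\Lambda h^2$ and $\|v-u_R\|_{H^1}\leq C\Lambda h$. By
(F1), $\cE_{app}\leq C\Lambda^2(h^2+\gamma h^3)$. By Theorem \ref{sta},
$\E\,\cE_{sta}\leq C\gamma h^3$. Proposition \ref{dec} therefore gives
\[
\E\|\uA-u_R\|_{H^1}^2\leq C\Lambda^2h^2(1+\gamma h)+C\,\E\,\cE_{opt}.
\]
In case (1), Lemma \ref{pde} gives $\Lambda^2\leq C\gamma^8$, so the first term
is at most $C\gamma^9h^2\leq C\epsilon^2$. In case (2), we have
$\gamma h\leq1+1/\tau$, and Lemma \ref{pde} gives $\Lambda\leq C$ and
$\|u_R-u_D\|_{H^1}\leq C\epsilon$. The triangle inequality completes the proof.
\end{proof}

The theorem of \cite{JLLWY} follows by inserting its parameters. Depths and
counts are rounded up to integers.

\begin{Theorem}\label{original}
Assume {\rm(A)}, and let $\rho$ be the logistic function or $\tanh$. Let
$\epsilon>0$, $\mu\in(0,1)$ and $\D=C_0\log(d+1)$, where $C_0\geq3$ is an
absolute constant. Suppose that $\E\,\cE_{opt}\leq\epsilon^2$, as holds in
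particular when $\cE_{opt}=0$. There are constants as displayed below, with
$C_1,C_2$ absolute, for which the following holds.

{\rm(1)} For the Robin problem, the choices
\begin{gather*}
\cP=\NN\left(\D,\ C(d,\beta)\epsilon^{-d/(1-\mu)},\
C(d,\beta)\epsilon^{-(9d+8)/(2-2\mu)}\right),\\
N=M=C(d,\beta)\epsilon^{-C_1d\log(d+1)/(1-\mu)}
\end{gather*}
give $\E\|\uA-u_R\|_{H^1}\leq C(\Omega,coe,\alpha)\,\epsilon$.

{\rm(2)} For the Dirichlet problem, with $\alpha=1$, $g=0$ and
$\beta=C(coe)\epsilon$, the choices
\begin{gather*}
\cP=\NN\left(\D,\ C(d)\epsilon^{-5d/(2-2\mu)},\
C(d)\epsilon^{-(45d+40)/(4-4\mu)}\right),\\
N=M=C(d)\epsilon^{-C_2d\log(d+1)/(1-\mu)}
\end{gather*}
give $\E\|\uA-u_D\|_{H^1}\leq C(\Omega,coe)\,\epsilon$.

Both bounds persist for larger $N=M$.
\end{Theorem}

\begin{Remark}
Three points in the statement of \cite[Theorem 6.1]{JLLWY} need comment.

(i) It assumes $\cE_{opt}=0$ and later also mentions $\cE_{opt}\leq\epsilon$.
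The latter condition alone cannot suffice. For $f=g=0$, $\alpha=0$, $w=1$ and
small $\epsilon$, the constant network $\sqrt\epsilon$ has
$\cE_{opt}=|\Omega|\epsilon/2$ and error $\sqrt{|\Omega|\epsilon}$.

(ii) The signs of $\alpha$ and $\beta$ in (A) are not listed there, but its
proof uses them for regularity and coercivity. Some such condition is necessary.
If $\Omega=(0,1)$, $f=g=0$, $w=\beta=1$ and $\alpha=-\tanh\frac12$, then every
multiple of $\cosh(x-\frac12)$ is a solution.

(iii) The constants $C(d,\beta)$ in its proof also depend on $\mu$, and so do
ours. For $\epsilon\leq1$ this dependence disappears if one takes
$t=\gamma^5\epsilon^{-1/(1-\mu)}$ in case (1) below.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{original}]
Note that $3\leq\D\leq2C_0\log(d+1)$. Put $t=h^{-1/(1-\mu)}$ in case (1) and
$t=h^{-5/(2-2\mu)}$ in case (2). The parameters
\[
n=\lceil ct^d\rceil,\qquad B=ct^{(9d+8)/2},\qquad
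N=\big\lceil(2c^2t^{10d})^{24C_0\log(d+1)}\big\rceil
\]
have the stated form. If $h\leq1$, then $t\geq1/h$ and $nB\leq2c^2t^{10d}$. So
Theorem \ref{main} applies, and Jensen's inequality gives the claim.

If $h>1$, then $t<1$, so $\cP\subset\NN(\D,c,c)$ and $\|\uA\|_{H^1}\leq C$ by
Lemma \ref{der}. Here $\epsilon>\gamma^5$ in case (1) and $\epsilon>1$ in case
(2). Lemma \ref{pde} then gives $\|\uA\|_{H^1}+\|u^*\|_{H^1}\leq C\epsilon$.
\end{proof}

\section{Conclusions and Extensions}\label{sec:end}

The convergence rate of DRM with sigmoidal networks follows from an exact
partition of unity, one difference quotient and one finite net. The product of
$d$ factors needed for localization is supplied by the chain rule in Lemma
\ref{pu}, so the network never has to compute it. As in \cite{JLLWY}, the
optimization error is a hypothesis, and we have not optimized the sample size or
the dependence of the constants on $d$. It would be natural to try the same
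partition with local polynomials of higher degree, for smoother solutions and
for losses that involve second derivatives.

\end{document}
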